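# The Breakdown Budget of Self-Consuming Generative Models under Flipped Preference Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform can fit a reward model to pairwise preference labels, use it to curate its own generated samples, and retrain on the result. Wei & Zhang (2025) showed experimentally that a rival who flips 20% of the labels can make such a loop lose reward. We ask how many flips are needed to drive the loop to the outputs users like least. We determine this *breakdown budget* exactly, at the population level and for an unrestricted reward class. With noiseless labels, keeping the top fraction $\beta$ of samples has breakdown budget $\frac12\beta(1-\beta)\max\{\beta,1-\beta\}$, which is $1/16$ when half are kept. We also find the budget for $K$-way Bradley–Terry curation, and the exact worst-case long-run reward below each threshold. Adding Gumbel noise to the learned reward raises $1/16$ to $1/8$ and changes nothing on clean labels. This defense is optimal among all memoryless procedures with the same clean behavior. No procedure that selects by rank on clean labels withstands more than $1/4$, even with memory. If honest labels carry Bradley–Terry noise, the breakdown budget is zero.

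## 1. Introduction

Generative models are increasingly retrained on their own curated outputs. Ferbach et al. (2024) proved that honest curation makes this loop maximize the users' reward. Wei & Zhang (2025) introduced a competitor who tampers with the curation.

Their paper contains two models of tampering. In its theory, malicious users choose samples directly, and a covariance measures their effect on one round. In its algorithms and experiments, the attacker flips a fraction $\kappa$ of pairwise labels, a reward model is fitted to those labels, and the reward model does the curation. Their theory does not say which values of $\kappa$ are dangerous in this second loop.

This paper determines the smallest flip budget that turns that loop around, and the best way for the platform to raise it. The closest result on flip budgets is by Kusaka et al. (2025), who express the cheapest way to induce a prescribed reward on a fixed dataset as a convex program and bound its value. Here the data change with the model, so the attacker must carry the model through every intermediate distribution, and the most expensive one sets the threshold. Appendix A discusses further related work.

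The contributions are the following.

- In Section 3, we solve an extremal problem on tournaments and derive exact breakdown budgets (Theorem 3.4). They do not depend on the reward or the data distribution.
- In Theorem 3.5 and Proposition 3.6, we find the exact damage below the threshold and in the presence of real data.
- In Section 4, we give optimal attacks, an optimal defense, and a ceiling of $1/4$ (Theorem 4.1).
- In Section 6, we show that the threshold vanishes under Bradley–Terry label noise.

## 2. Problem Formulation

Let $p_t$ be the model's distribution on $\mathbb R^d$ at round $t$, with $p_0=p_{\rm data}$, and let $r$ be the users' reward. Throughout, $X,X'$ are independent samples from $p_t$ and $\sigma(a)=1/(1+e^{-a})$. We ignore null sets.

**Assumption 2.1.** Under $p_0$, the law of $r$ has no atoms and its support is a bounded interval $[r_{\min},r_{\max}]$. Its quantile function is denoted by $Q$.

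Since $p_t\ll p_0$ in the loops below, the *rank* $u(x)=p_t\{r\le r(x)\}$ is uniform on $[0,1]$ under $p_t$. A *lower set* is a set $B=\{r\le\theta\}$.

**Flipped labels.** A *kernel* $W(x,x')=1-W(x',x)\in[0,1]$ gives the probability that $x$ is recorded as preferred to $x'$. As in Algorithm 2 of Wei & Zhang, the honest kernel is $W^\circ(x,x')=\mathbf 1[r(x)>r(x')]$. In each round the attacker may substitute any $W$ with
$$\operatorname{cost}(W):=\mathbb E|W(X,X')-W^\circ(X,X')|\le\kappa,$$
where $\kappa>0$. We call $W$ *consistent* if it is the honest kernel of some fake reward with an atomless law.

**Reward model.** For $\rho>0$, the platform fits
$$R_\rho=\arg\min_{R\in L^2(p_t)}\ -\mathbb E\big[W(X,X')\log\sigma(R(X)-R(X'))\big]+\tfrac\rho2\,\mathbb E R(X)^2 .$$
The penalty is needed because noiseless labels have no finite maximum likelihood estimate.

**Curation.** We consider two kinds of rule for producing the curated distribution $\hat p_t$.

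The *top-$\beta$ rule* keeps the fraction $\beta\in(0,1)$ of outputs with the largest $R_\rho$, breaking ties arbitrarily.

A *soft rule* has a *profile* $g$: a bounded, nondecreasing probability density on $[0,1]$ that is not a.e. constant. Add independent standard Gumbel noise $\xi$ to $R_\rho(X)$, and let $V_\rho$ be the rank of $R_\rho(X)+\xi$ in its own distribution. Let $(X,V)$ be any weak limit point of $(X,V_\rho)$ as $\rho\downarrow0$. One exists because both marginals are fixed. Set
$$\hat p_t(E)=\mathbb E[\mathbf 1_E(X)\,g(V)].$$
Two profiles are of particular interest.

- *$K$-way choice*, $g(v)=Kv^{K-1}$ with $K\ge2$. By the Gumbel representation of Luce's rule (Yellott, 1977), this picks one of $K$ samples with probability proportional to $e^{R_\rho}$. It is the choice model of Wei & Zhang.
- *Gumbel-top-$\beta$*, $g=\beta^{-1}\mathbf 1_{(1-\beta,1]}$. This keeps the top fraction $\beta$ after adding the noise.

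All results hold for every choice of tie-breaking and limit point.

**Self-consuming loop.** Retraining gives $p_{t+1}=\alpha p_0+(1-\alpha)\hat p_t$, where $\alpha$ is the share of real data. We take $\alpha=0$ unless stated otherwise.

**Objectives.** A budget $\kappa$ *captures* the loop if, for every lower set $B$ with $p_0(B)>0$, some attack achieves $p_t(B)\to1$. The *breakdown budget* $\kappa^*$ is the infimum of such budgets.

## 3. Impact of flipped labels

We first solve one round and then iterate. Proofs are in Appendix B.

**One round.** Curation is controlled by the *score* $s(x)=\mathbb E\,W(x,X')$.

**Lemma 3.1.** (a) $R_\rho$ and $s$ order outputs identically. (b) $V$ is uniform and $\mathbb E[V\mid X]=s(X)$. (c) If $W$ is consistent, then $V$ is the rank of $X$ under the fake reward.

Against the top-$\beta$ rule, the attacker must therefore make some bad outputs outscore some good ones. The next lemma shows that the price of doing so is
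$$C(l,h)=\begin{cases}(l+h)^2/4,&\max\{l,h\}\le3\min\{l,h\},\\ 2\min\{l,h\}\,|h-l|,&\text{otherwise.}\end{cases}$$

**Lemma 3.2.** Let $B$ be a lower set of mass $b$, and let $0\le l\le b$ and $0\le h\le1-b$.

(a) Suppose $L\subset B$ and $U\subset B^c$ have masses $l$ and $h$, with $s\ge\tau$ on $L$ and $s\le\tau$ on $U$ for some $\tau$. Then $\operatorname{cost}(W)\ge C(l,h)$.

(b) For each $\eta>0$, some kernel of cost at most $C(l,h)+\eta$ gives $A=\{b-l<u\le b\}\cup\{u>b+h\}$ strictly higher scores than $A^c$.

**Lemma 3.3.** If a lower set has $p_t(B)=b$, the supremum of $\hat p_t(B)$ over attacks is the following quantity $G_\kappa(b)$. For the top-$\beta$ rule, with $\Delta=|b+\beta-1|$,
$$G_\kappa(b)=\min\Big\{1,\ \frac b\beta,\ \frac{(b+\beta-1)_++m}{\beta}\Big\},\qquad m=\begin{cases}\sqrt\kappa-\Delta/2,&\Delta\le\sqrt\kappa,\\ \kappa/(2\Delta),&\Delta>\sqrt\kappa.\end{cases}\tag{1}$$
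For a soft rule,
$$G_\kappa(b)=\max\Big\{\int_0^1 g\psi:\ 0\le\psi\le1,\ \int_0^1\psi=b,\ 2\int_0^1 v\psi(v)\,dv-b^2\le\kappa\Big\}.\tag{2}$$
In both cases $G$ is continuous in $(b,\kappa)$ and nondecreasing in $b$. The value (1) is attained with any budget above $\kappa$. The value (2) is attained with budget $\kappa$ by a consistent kernel.

**Retraining on curated synthetic data alone.** For $0<b<1$, the price of holding a lower set at mass $b$ is
$$c(b)=C\big(\beta b,(1-\beta)(1-b)\big)$$
for the top-$\beta$ rule. For a soft rule it is
$$c(b)=\min\Big\{2\int v\psi-b^2:\ 0\le\psi\le1,\ \int\psi=b,\ \int g\psi\ge b\Big\}.$$

**Theorem 3.4.** For the top-$\beta$ rule and every soft rule, $\kappa^*=\sup_bc(b)$. In particular:

| Rule | Breakdown budget $\kappa^*$ |
|---|---|
| Top-$\beta$ | $\frac12\beta(1-\beta)\max\{\beta,1-\beta\}$ |
| Gumbel-top-$\beta$ | $\frac12\beta(1-\beta)$ |
| $K$-way choice | $\max\{2(y-x)(1-y):\ 0\le x<y\le1,\ x-x^K=y-y^K\}$ |

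The last expression equals $1/4$ for $K=2$ and is asymptotic to $2/(eK)$. For the first two rules, any $\kappa>\kappa^*$ achieves $p_t(B)=1$ in finite time, after which the damage persists without further flips.

The top-$\beta$ rule is thus most robust at $\beta=1/3$ and $\beta=2/3$, where $\kappa^*=2/27$. Keeping one half is a local minimum, with $\kappa^*=1/16$.

**Theorem 3.5.** For each rule in the table and $0<\kappa<\kappa^*$, the equation $c(b)=\kappa$ has exactly two roots $b_-<b_+$. For every continuous nondecreasing $f$,
$$\inf_{\rm attacks}\ \liminf_{t\to\infty}\mathbb E_{p_t}f(r)=b_-\,f(r_{\min})+(1-b_-)\,f(Q(b_+)).$$
The same identity holds with $\limsup$ in place of $\liminf$.

Taking $f=\exp$ gives the quantity studied by Wei & Zhang. Below the threshold, the attacker can remove the best $1-b_+$ of the original outputs and hold mass $b_-$ on the worst ones. For the top-half rule, $b_-=1-b_+=(1-\sqrt{1-16\kappa})/4$. As $\kappa$ crosses $1/16$, the worst-case mean $p_0$-quantile of the outputs jumps from $9/16$ to $0$.

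**Retraining on a mixture with real data.**

**Proposition 3.6.** For the top-$\beta$ rule or any soft rule, any $\alpha\in[0,1]$ and any lower set $B$, we have $\sup_{\rm attacks}p_t(B)=b_t$, where
$$b_0=p_0(B),\qquad b_{t+1}=\alpha b_0+(1-\alpha)G_\kappa(b_t).$$

## 4. Attack and defense algorithms

### 4.1 Optimal attacks

The attacks behind Lemma 3.3 use only ranks and need no gradients. To *place $B$ on $S$*, where $S\subset[0,1]$ has measure $b=p_t(B)$, means to report the consistent kernel that gives $B$ the ranks in $S$ and preserves the order within $B$ and within $B^c$.

- Against **top-$\beta$**, use Lemma 3.2(b) with $l=\beta G_{\kappa'}(b)$ and $h=1-b-\beta+l$, for $\kappa'$ just below $\kappa$.
- Against **Gumbel-top-$\beta$**, place $B$ on $[0,b-l]\cup[1-\beta,1-\beta+l]$, with $l=\beta G_\kappa(b)$.
- Against **$K$-way choice**, place $B$ on $[0,b-\varepsilon]\cup[1-\varepsilon,1]$, with $\varepsilon=\min\{b,\kappa/(2(1-b))\}$.

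For comparison, one heuristic of Wei & Zhang flips the pairs with the largest reward gap. If gaps are measured in ranks and $\kappa<1/4$, this only clips the scores to $[\sqrt\kappa,1-\sqrt\kappa]$, which leaves the top half unchanged.

### 4.2 An optimal defense

The platform could also filter labels, repair cycles, or use another estimator. Call any map from $(p_t,W)$ to $\hat p_t$ a *memoryless procedure*. It has *clean profile* $g$ if, on every consistent kernel, it reweights $p_t$ by $g$ of the reported rank. A procedure *with memory* may also use earlier rounds. For it, we require this behavior only while all kernels so far come from a single reward.

**Theorem 4.1.** Fix a profile $g$.

(a) Among memoryless procedures with clean profile $g$, the soft rule has the largest breakdown budget. It also minimizes $\sup_{\rm attacks}p_t(B)$ simultaneously for all lower sets $B$ and all $t,\kappa,\alpha$.

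(b) Its breakdown budget is at most $1/4$, with equality if and only if $g$ is a.e. affine.

(c) Every $\kappa>1/4$ captures every procedure with memory and clean profile $g$.

Top-$\beta$ and Gumbel-top-$\beta$ have the same clean profile, so the noise costs nothing on honest labels. It helps because the cheapest attack on top-$\beta$ creates near-ties and wins them by tiny margins. Affine profiles are the mixtures of pairwise choice with no curation, so these are the only soft rules that reach the ceiling.

## 5. Numerical illustration

Wei & Zhang keep half of the samples and flip 20% of the labels. Their Algorithm 2 does not spell out the selection step, so we evaluate Proposition 3.6 for three rules that keep half. The table gives the worst-case share of the initially worst tenth of outputs, for $\kappa=0.2$.

| Rule | $\kappa^*$ | $t=1$ | $2$ | $3$ | $4$ | $6$ | $\infty$ |
|---|---|---|---|---|---|---|---|
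| Top-half | $1/16$ | 0.200 | 0.400 | 0.794 | 1 | 1 | 1 |
| Gumbel-top-half | $1/8$ | 0.200 | 0.400 | 0.540 | 0.674 | 1 | 1 |
| Pairwise choice | $1/4$ | 0.190 | 0.236 | 0.256 | 0.265 | 0.273 | 0.276 |

With equal parts real and curated data, the top-half limit is still $2\sqrt{0.2}-0.4\approx0.494$.

## 6. Discussion

**Noisy labels.** Wei & Zhang also use honest labels drawn from the Bradley–Terry model (their Eq. (8)). Such labels approach coin flips as the model concentrates, and this removes the threshold.

**Proposition 6.1.** If instead $W^\circ(x,x')=\sigma(r(x)-r(x'))$, then $\kappa^*=0$ for the top-$\beta$ rule and every soft rule.

Robustness therefore depends on users remaining decisive between similar outputs.

**Limitations.** We assume infinite data, exact retraining, an unrestricted reward class, no ties in $r$, and an attacker who chooses which labels to flip. The constants are not predictions for neural reward models or class-valued rewards. For non-affine $g$, we do not determine how much of the gap to $1/4$ memory can close.

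## 7. Conclusion

With decisive users, a loop curated by a learned reward has an explicit breakdown budget that depends only on the selection rule. Keeping the top half fails above one flipped label in sixteen. Gumbel noise doubles that tolerance, and pairwise choice attains the ceiling of one in four.

## Appendix A. Related work

**Self-consuming generative models.** Later analyses of curated retraining cover heterogeneous raters and bounded reward perturbations (Zhao et al., 2025), multiple rewards (Falahati et al., 2026), and evolving preferences (Wei et al., 2026). In these models, curators select samples directly and there is no flip budget.

**Preference poisoning.** Wu et al. (2025), Kusaka et al. (2025) and Yang et al. (2026) attack a fixed preference dataset. The preprint arXiv:2612.17720 exploits the Borda structure of reward learning to attack through indirect comparisons. Baumgärtner et al. (2024) track poisoning over successive training stages empirically.

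**Tournaments.** Lemma 3.1(a) is known. It goes back to Zermelo (1929), and Siththaranjan et al. (2024) give it for reward learning. Aldous & Kolesnik (2022) study the representation of tournament scores by Bradley–Terry models, the idea behind Lemma 3.1(b). Gumbel-top-$k$ sampling is also standard (Kool et al., 2019); the new point here is its optimality as a defense.

Brill et al. (2019) and Döring & Peters (2024) study the reversals needed to change one alternative's status as a winner. The counting inequality $\mathbb E|s-u|\le\operatorname{cost}(W)$, used by Coppersmith et al. (2010), yields the lower bound $lh$ in Lemma 3.2. For positive $l,h$, this equals $C(l,h)$ only when $l=h$.

## Appendix B. Proofs

### B.1 Proof of Lemma 3.1

The objective is continuous and strongly convex, so $R_\rho$ exists and is unique. Its first-order condition is
$$s(x)=\mathbb E\,\sigma(R_\rho(x)-R_\rho(X'))+\rho R_\rho(x).$$
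The right side is a strictly increasing function of $R_\rho(x)$, which proves (a).

The difference of two independent Gumbel variables is logistic, so the first term on the right equals $\mathbb E[V_\rho\mid X=x]$. Comparing the objective with its value at $R=0$ gives $\rho\|R_\rho\|_2^2\le\log2$. Hence
$$\|\mathbb E[V_\rho\mid X]-s(X)\|_2\le\sqrt{\rho\log2}.$$
Each $V_\rho$ is uniform. Testing against bounded continuous functions of $X$ and passing to the limit proves (b).

If $W$ is consistent, $s(X)$ is the fake rank and is uniform. By (b), $\mathbb E(V-s(X))^2=\mathbb EV^2-\mathbb Es(X)^2=0$. ∎

### B.2 Proof of Lemma 3.2

Reversing the true order and transposing $W$ exchanges the roles of $L$ and $U$, so assume $l\le h$. Subtract $b$ from all ranks and scores, so that $B=\{u\le0\}$.

Let $\varphi(x,x')=W(x',x)\mathbf 1[u(x)>u(x')]$ and $F=\mathbb E\varphi(X,X')$. Then $\operatorname{cost}(W)=2F$ and
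$$s=u-\operatorname{loss}+\operatorname{gain},\qquad \operatorname{loss}(x)=\mathbb E\varphi(x,X'),\quad\operatorname{gain}(x)=\mathbb E\varphi(X',x).$$

**Lower bound.** For $0\le k\le h$, let $U_k$ be the highest-ranked part of $U$ of mass $k$. Since ranks are uniform, $\int_Lu\,dp_t\le-l^2/2$ and $\int_{U_k}u\,dp_t\ge kh-k^2/2$. Therefore
$$\int_L\operatorname{gain}\,dp_t\ge l\tau+\frac{l^2}2,\qquad F\ge\int_{U_k}\operatorname{loss}\,dp_t\ge k(h-\tau)-\frac{k^2}2.\tag{3}$$
The flips counted by both integrals lie in $U_k\times L$, which has mass $kl$. Thus
$$F\ge l\tau+\frac{l^2}2+k(h-\tau)-\frac{k^2}2-kl.\tag{4}$$
There are three cases.

- If $h\ge3l$, then (4) with $k=l$ gives $F\ge l(h-l)$.
- If $h\le3l$ and $\tau\le(h-l)/2$, then (3) with $k=(h+l)/2$ gives $F\ge(h+l)^2/8$.
- If $h\le3l$ and $\tau\ge(h-l)/2$, use (4) with $k=(h-l)/2$. The coefficient of $\tau$ is $l-k\ge0$, so we may replace $\tau$ by $k$. This gives $F\ge(l+k)^2/2=(h+l)^2/8$.

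**Construction.** Identify outputs with their shifted ranks, and take $L=(-l,0]$ and $U=(0,h]$.

If $h\le3l$, put $w=(h+l)/2$ and $\tau=(h-l)/2$. Flip the pairs $(\tau+a,\tau-a')$ with $a,a'\in[0,w]$ and $a+a'>w$. Output $\tau+a$ loses $a$ and output $\tau-a'$ gains $a'$. All of $L\cup U$ then has score $\tau$, and the cost is $w^2$.

If $h\ge3l$, put $\tau=h-2l\ge l$ and flip two disjoint families of pairs:

1. the pairs $(z,-a)$ with $a\in[0,l]$ and $2l-a<z\le h$;
2. the pairs $(h-l+a,\ l-a')$ with $a,a'\in[0,l]$ and $a+a'>l$.

The first family raises every score in $L$ to $\tau$ and lowers the score of $z\in U$ by $\min\{l,(z-l)_+\}$. After the second, the score of $z\in U$ is $l$ on $(0,2l]$, $z-l$ on $[2l,h-l]$, and $\tau$ on $[h-l,h]$. All of these are at most $\tau$. Here $F=l(h-2l)+l^2/2+l^2/2=l(h-l)$.

In both cases the other scores are unchanged, so $s\ge\tau$ on $A$ and $s\le\tau$ on $A^c$, at cost $C(l,h)$. Mix this kernel, with weight $\min\{\eta,1\}$, with a consistent kernel that ranks $A$ above $A^c$. Scores are linear in the kernel, so the separation becomes strict at an extra cost of at most $\eta$. ∎

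### B.3 Proofs of Lemma 3.3 and Proposition 3.6

**Top-$\beta$.** If mass $l$ of $B$ is kept, then $l\le\min\{b,\beta\}$, and mass $h=1-b-\beta+l$ of $B^c$ is discarded. By Lemma 3.1(a), a score threshold weakly separates kept outputs from discarded ones. Lemma 3.2(a) gives $C(l,h)\le\kappa$.

Here $|h-l|=\Delta$ and $l=(b+\beta-1)_++\min\{l,h\}$. For fixed $\Delta$, the function $C$ is strictly increasing in $\min\{l,h\}$ and equals $\kappa$ when $\min\{l,h\}=m$. This gives the upper bound (1). Lemma 3.2(b) attains it with any larger budget, since $A$ has mass $\beta$. Formula (1) is continuous in $(b,\kappa)$, so it is the supremum at budget $\kappa$.

**Soft rules.** Let $\psi(v)=\mathbb P(X\in B\mid V=v)$. Then $\int\psi=b$ and $\hat p_t(B)=\int g\psi$. By Lemma 3.1(b),
$$2\int v\psi-b^2=2\,\mathbb E[s(X)\mathbf 1_B(X)]-b^2=2\,\mathbb E[W(X,X')\mathbf 1_B(X)\mathbf 1_{B^c}(X')].\tag{5}$$
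The right side is the cost spent on pairs between $B$ and $B^c$. So $\psi$ is feasible in (2).

Conversely, (2) has a maximizer $\psi$ by weak-* compactness. Lyapunov's convexity theorem gives, for any finite family of integrable functions, a set $S$ such that $\mathbf 1_S$ and $\psi$ have the same integral against each. Apply it to $1$, $v$ and $g$. Placing $B$ on $S$ flips only pairs between $B$ and $B^c$, so by (5) it costs at most $\kappa$. By Lemma 3.1(c) it attains (2).

The value (2) is concave as a function of $(b,M)$, where $M=b^2+\kappa$, on the convex set $\{0\le b\le1,\ M\ge b^2\}$. It is therefore continuous for $0<b<1$ and $\kappa>0$. Continuity at $b=0,1$ follows from $G_\kappa(b)\le\|g\|_\infty b$ and $1-G_\kappa(b)\le\|g\|_\infty(1-b)$.

For both kinds of rule, $G$ is nondecreasing in $b$ because lower sets are nested.

**Proposition 3.6.** Monotonicity gives $p_t(B)\le b_t$ by induction. For each $\kappa'<\kappa$, the attacker can realize the recursion with $G_{\kappa'}$ exactly. Let $\kappa'\uparrow\kappa$ and use continuity. ∎

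### B.4 Proof of Theorem 3.4

For $0<b<1$ we have
$$c(b)<\kappa\ \Rightarrow\ G_\kappa(b)>b,\qquad c(b)>\kappa\ \Rightarrow\ G_\kappa(b)<b.\tag{6}$$
For top-$\beta$, this follows from the strict monotonicity in B.3, because $l=\beta b$ is interior to the feasible range. For soft rules, the second implication holds because (2) is attained. For the first, mix a minimizer for $c(b)$ with a small multiple of $\mathbf 1_{[1-b,1]}$, and note that $\int_{1-b}^1g>b$.

If $\kappa<c(b)$ for some $b$, then a lower set of initial mass $b$ never exceeds that mass. Capture fails.

If $\sup c<\kappa'<\kappa$, the attacker can realize $b_{t+1}=G_{\kappa'}(b_t)$. By (6) and continuity, $b_t\uparrow1$ from every $b_0>0$. Hence $\kappa^*=\sup c$.

For top-$\beta$ and Gumbel-top-$\beta$, placing $B$ on $[1-b,1]$ costs $2b(1-b)$ and removes $B^c$ when $b\ge\beta$. So $G_{\kappa'}=1$ near $b=1$, and the time is finite. The damage persists because $p_{t+1}\ll p_t$.

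It remains to compute $c$.

**Top-$\beta$.** The function $c$ is invariant under $(\beta,b)\mapsto(1-\beta,1-b)$, so assume $\beta\le1/2$. Then
$$c(b)=\begin{cases}2\beta b(1-\beta-b),& b\le\frac{1-\beta}{1+2\beta},\\[2pt] \frac14\big(1-\beta-(1-2\beta)b\big)^2,&\frac{1-\beta}{1+2\beta}\le b\le\frac{3(1-\beta)}{3-2\beta},\\[2pt] 2(1-\beta)(1-b)(b+\beta-1),& b\ge\frac{3(1-\beta)}{3-2\beta}.\end{cases}$$
The first piece peaks within its range, at $b=(1-\beta)/2$, with value $\beta(1-\beta)^2/2$. The second is strictly decreasing, except for $\beta=1/2$, when it is constant at that maximum. The third is strictly decreasing because its vertex $1-\beta/2$ is at most its left endpoint.

**Gumbel-top-$\beta$.** Given $\int_{1-\beta}^1\psi=l$, the integral $\int v\psi$ is minimized by the indicator of $[0,b-l]\cup[1-\beta,1-\beta+l]$. Its cost is $2l(1-b-\beta+l)$, which increases over the feasible range of $l$. Taking $l=\beta b$ gives $c(b)=2\beta(1-\beta)b(1-b)$.

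**$K$-way choice.** Let $S=[0,b-\varepsilon]\cup[1-\varepsilon,1]$, with $\varepsilon$ as in Section 4.1. Its cost is $2\varepsilon(1-b)$. If $\varepsilon=b$, then $S$ maximizes $\int g\psi$ even without the budget constraint.

Otherwise the budget constraint is tight. Let $\ell$ be the affine function agreeing with $g$ at $b-\varepsilon$ and $1-\varepsilon$. By convexity, $g\ge\ell$ on $S$ and $g\le\ell$ off $S$. Since $\ell$ is increasing, every feasible $\psi$ satisfies
$$\int g(\mathbf 1_S-\psi)\ge\int\ell(\mathbf 1_S-\psi)\ge0 .$$
Thus $G_\kappa(b)=1-(1-\varepsilon)^K+(b-\varepsilon)^K$, which is strictly increasing in $\varepsilon$.

Put $x=b-\varepsilon$ and $y=1-\varepsilon$. The equation $G_\kappa(b)=b$ becomes $x-x^K=y-y^K$, and then $c(b)=2(y-x)(1-y)$. This proves the formula in the table. For $K=2$ it gives $c(b)=b(1-b)$.

For the asymptotics, $y-x=y^K-x^K\le e^{-K(1-y)}$ gives $c\le2/(eK)$. For $y=1-1/K$ and large $K$, we have $y-y^K<0.7-0.7^K$, so the corresponding $x$ is below $0.7$. Then $y-x=y^K-x^K\to1/e$, which gives the matching lower bound. ∎

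### B.5 Proof of Theorem 3.5

**The two roots.** For the first two rules, the formulas in B.4 show that $c$ rises strictly from $0$ to its maximum and then falls strictly to $0$, apart from a possible plateau at the maximum.

For $K$-way choice, parametrize by $y\in(K^{-1/(K-1)},1)$. Both $x$ and $b=1-y+x$ decrease in $y$, and $c\to0$ at both ends. The constraint implies $y(y^{K-1}-x^{K-1})=(y-x)(1-x^{K-1})$. Implicit differentiation then gives
$$(1-y)\frac{d\log c}{dy}=K\,\frac{1-y}{y}\cdot\frac{1-x^{K-1}}{1-Kx^{K-1}}-1 .$$
This is strictly decreasing in $y$, so $c$ is strictly unimodal.

In each case there are exactly two roots, they are continuous in $\kappa$, and $c>\kappa$ precisely between them.

**Lower bound on the reward.** Let $H_t(\theta)=p_t\{r\le\theta\}$. By (6), iterates of $G_\kappa$ started in $(b_-,b_+)$ decrease to a fixed point, which is at most $b_-$. By monotonicity, every attack has $\limsup_tH_t(\theta)\le b_-$ for all $\theta<Q(b_+)$. The bound follows by applying the reverse Fatou lemma in
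$$\mathbb E_{p_t}f(r)=f(r_{\max})-\int_{r_{\min}}^{r_{\max}}H_t\,df .$$

**Matching attack.** Fix $0<\kappa'<\kappa$, with roots $b'_\pm$, and put $\eta=(\kappa-\kappa')/3$. Take lower sets $B_0\subset B_1$ with initial masses $a\in(0,b'_-)$ and $b\in(b'_+,1)$. It suffices to achieve
$$p_t(B_1)\to1,\qquad\liminf_tp_t(B_0)\ge b'_-.\tag{7}$$
Indeed, (7) gives $\limsup_t\mathbb E_{p_t}f(r)\le b'_-f(Q(a))+(1-b'_-)f(Q(b))$, and we then let $a\downarrow0$, $b\downarrow b'_+$ and $\kappa'\uparrow\kappa$.

By (6), iterates of $G_{\kappa'}$ started at $b$ tend to $1$. Iterates started at any positive value have limit at least $b'_-$. We use these two facts in turn.

*Top-$\beta$ and Gumbel-top-$\beta$.* The iterates from $b$ reach $1$ at a finite time $T$. Choose $Z\subset B_0$ with $0<p_0(Z)\le\eta\beta^T$, and modify the true order by moving $Z$ to the top of $B_1$. For $T$ rounds, run the attack that realizes $G_{\kappa'}$ for $B_1$ relative to this modified order, at cost at most $\kappa'+\eta$ relative to it.

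Masses grow by a factor of at most $1/\beta$ per round, so $p_t(Z)\le\eta$. The two orders differ only on pairs meeting $Z$, so the true cost is at most $\kappa'+3\eta=\kappa$. Each round keeps an uppermost part of $B_1$, so $p_T(Z)>0$. Thus $p_T(B_1)=1$ and $p_T(B_0)>0$. Realizing $G_{\kappa'}$ for $B_0$ from then on gives (7).

*$K$-way choice.* Realize $G_{\kappa'}$ for $B_1$ until $p_t(B_1^c)\le\eta$. Since $g>0$ a.e., $B_0$ still has positive mass. In each later round, take the optimal fake order for $B_0$ at budget $\kappa'$ and move $B_1^c$ to the bottom. This costs at most $2\eta$ more and lowers no rank in $B_0$. Hence $p_{t+1}(B_0)\ge G_{\kappa'}(p_t(B_0))$ and $p_{t+1}(B_1^c)=p_t(B_1^c)^K$, which gives (7). ∎

### B.6 Proof of Theorem 4.1

**(a)** By Lemma 3.3, the optimal attacks on the soft rule use only consistent kernels. All memoryless procedures with clean profile $g$ respond to those kernels identically, so the same attacks produce the same trajectories.

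**(b)** If $g$ is affine, then given $\int\psi=b$, the constraint $\int g\psi\ge b$ is equivalent to $\int v\psi\ge b/2$. So $c(b)=b(1-b)$.

Otherwise, let $\zeta$ be the component of the function $v$ orthogonal to $1$ and $g$ in $L^2[0,1]$. It is bounded and nonzero. The function $\psi=b-b(1-b)\zeta/\|\zeta\|_\infty$ is feasible for $c(b)$, so
$$c(b)\le b(1-b)\big(1-2\|\zeta\|_2^2/\|\zeta\|_\infty\big).$$
Thus $\sup c<1/4$.

**(c)** Let $p_0(B)=b\in(0,1)$ and fix $\eta\in(0,1)$. We place $B$ on a set $S$ at time $0$ and report this same fake order forever. The initial fake rank then has, under $p_t$, the law $\mu_t$ with distribution function $\Gamma^{\circ t}$, where $\Gamma(v)=\int_0^vg$. Each $\mu_t$ has a bounded density. Since $\Gamma(v)<v$ on $(0,1)$, $\mu_t$ converges to the point mass at $1$. The cost in round $t$ is $\Lambda_t(\mathbf 1_S)$, where
$$\Lambda_t(\psi)=2\iint_{v>v'}\psi(v)(1-\psi(v'))\,d\mu_t(v)\,d\mu_t(v').$$

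Set $v_0=0$, $v_1=1-b$ and $t_0=0$. For $j\ge1$, choose $t_j>t_{j-1}$ with $\mu_t[0,v_j]\le\eta$ for all $t\ge t_j$. Then choose $v_{j+1}\in(v_j,1)$ with $\mu_t[v_{j+1},1]\le\eta$ for all $t\le t_j$. For $t_j\le t\le t_{j+1}$, this gives $\mu_t[v_j,v_{j+2})\ge1-2\eta$.

Let $J=\lceil1/\eta\rceil$. Put $\psi=\min\{1,a+j\eta\}$ on $[v_j,v_{j+1})$ for $j<J$, and $\psi=1$ on $[v_J,1]$. Its integral is at most $b$ for $a=0$ and equals $1$ for $a=1$, so we can choose $a$ with $\int\psi=b$.

On each $[v_j,v_{j+2})$, the function $\psi$ varies by at most $\eta$, so $\psi(v)(1-\psi(v'))\le1/4+\eta$ there. Hence $\Lambda_t(\psi)\le1/4+5\eta$ for all $t$.

By subdividing the intervals finely, choose sets $S_n\supset[v_J,1]$ of measure $b$ with $\mathbf 1_{S_n}\to\psi$ weakly in $L^2$. For each fixed $t$, $\Lambda_t(\mathbf 1_{S_n})\to\Lambda_t(\psi)$, because a bounded kernel defines a compact operator. For $t\ge t_J$ and every $n$, we have $\Lambda_t(\mathbf 1_{S_n})\le2\eta$.

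Thus, for large $n$, the choice $S=S_n$ costs at most $1/4+6\eta$ in every round, and $p_t(B)\ge\mu_t[v_J,1]\to1$. Since $\eta$ is arbitrary, (c) follows. ∎

### B.7 Proof of Proposition 6.1

For bounded $R$, write $W_R(x,x')=\sigma(R(x)-R(x'))$. Its score is strictly increasing in $R$, so top-$\beta$ keeps the largest values of $R$.

Under $W_R$, the unpenalized loss is minimized exactly by $R$ plus a constant. We have $\|R_\rho\|_2\le\|R-\mathbb ER\|_2$, and every weak limit of $R_\rho$ minimizes that loss. Hence $R_\rho\to R-\mathbb ER$ in $L^2$. A soft rule therefore gives $x$ the weight $w_\nu(R(x))$, where $\nu$ is the law of $R(X)$, $\Phi_\nu$ is the distribution function of $R(X)+\xi$, and
$$w_\nu(a)=\mathbb E\,g(\Phi_\nu(a+\xi)).$$
This weight is positive and strictly increasing in $a$. It is jointly continuous in $(\nu,a)$ because $g$ is a.e. continuous. By compactness, for any compact interval and $\delta>0$ there is $\gamma>1$ such that $w_\nu(a')\ge\gamma w_\nu(a)$ whenever $a'\ge a+\delta/2$ and the interval contains $a$, $a'$ and the support of $\nu$.

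Given $B$, split the outputs into bands $I_1,\dots,I_n$, from best to worst, of equal reward width $\delta\le\min\{\kappa/3,1\}$, with $I_n\subset B$. Say that the model *sits at $j$* if $p_t(I_j)\ge1-\delta$ and every band has positive mass.

**Reaching the first band.** Against a soft rule, flip nothing. The ratio $p_t(I_1^c)/p_t\{r\ge r_{\max}-\delta/2\}$ shrinks by a factor of at least $\gamma$ per round, so the model eventually sits at $1$.

Against top-$\beta$, choose $T$ with $\beta^T\le p_0(I_1)$. Choose a set $Z$ that meets every band in positive mass and has $p_0(Z)\le\delta\beta^T$. For $T$ rounds, let $Z$ win all comparisons against $Z^c$, at cost at most $2\delta$. Each round keeps $Z$ and the best remaining outputs, so $p_T$ sits at $1$.

**Moving down one band.** Suppose the model sits at $j<n$. While $p_t(I_j\cup I_{j+1})\ge1-\delta$, any $W_R$ with $0\le R\le\delta$ costs at most $2\delta+3\delta/4\le\kappa$, since $\sigma$ is $\frac14$-Lipschitz.

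Against a soft rule, take $R=\delta\mathbf 1_{I_{j+1}}$. Against top-$\beta$, put $q=p_t(I_{j+1})$ and $D=q/\beta+1-q$. Take $R=\delta\mathbf 1_A$, where $A$ contains a fraction $1/D$ of $I_{j+1}$ and a fraction $\beta/D$ of every other band. Then $p_t(A)=\beta$, so exactly $A$ is kept.

In either case, the odds of $I_{j+1}$ grow by at least a fixed factor greater than $1$, and all other bands are multiplied by a common factor in $(0,1)$. The cost bound therefore continues to hold and $p_t(I_{j+1})\to1$. The model sits at $j+1$ after finitely many rounds. Repeating this, and continuing the last stage forever, gives $p_t(B)\to1$. ∎
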